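\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\GG}{\mathsf{G}}

\begin{document}
\small

\title{\bf Inradii of random projections of isotropic convex bodies: asymptotic extremality of the simplex in intermediate codimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

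\begin{abstract}\footnotesize
We prove a lower tail estimate for the inradius of the projection of an isotropic convex body $K\subseteq\R^n$ onto a random subspace of codimension $d$.
It holds for all $1\ls d<n$, requires no symmetry, and strengthens the projection theorem of Hmadi and Liakopoulos.
When $\ln n\ll d\ll n$ it gives both the optimal constant and the optimal large deviation rate.
In this range, for fixed $0<u<1$, the largest possible probability that the inradius is at most $uL_K\sqrt{d/(2\ln(n/d))}$ is $(ue^{(1-u^2)/2}+o(1))^d$, and the regular simplex attains this rate.
In the same range, the smallest median inradius among isotropic bodies of volume one is asymptotic to $\sqrt{d/(4\pi e\ln(n/d))}$.
The proof is based on a count of the small eigenvalues along a stochastic localization process. It uses the recent moment map inequality of Letwin and the dimension-free Poincar\'e inequality for log-concave measures.
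\end{abstract}

\section{Introduction}\label{section:1}

A convex body $K\subseteq\R^n$ is isotropic if it has volume one, barycenter at the origin and covariance matrix $L_K^2I$ for some $L_K>0$.
Throughout, $1\ls d<n$ and $F$ is a Haar-distributed subspace of $\R^n$ of codimension $d$.
We ask how small the inradius
$$ r(P_FK)=\min\{h_K(\theta):\theta\in F,\ |\theta|=1\} $$
of the orthogonal projection $P_FK$ can be, and with what probability. Here $h_K$ is the support function of $K$.

Hmadi and Liakopoulos~\cite[Theorem~1.3]{HL} proved that every isotropic $K$ satisfies
\begin{equation}\label{eq:HL}
 \Pp\left\{r(P_FK)<\frac{c\sqrt n}{\tau}\exp\left(-C\,\frac{n-d}{d+1}\right)\right\}\ls\tau^{-(d+1)},\qquad\tau\gr1.
\end{equation}
The scale in \eqref{eq:HL} is correct when $d$ is proportional to $n$.
For smaller $d$ they obtained the bound $c\sqrt{d/\ln(en)}$ with probability $1-Ce^{-cd}$.
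For unconditional bodies they showed that the smallest median inradius has order $\max\{1,\sqrt{d/\ln(en/d)}\}$, and that the cube attains this order~\cite[Theorem~1.4]{HL}.
Paouris and Pathak~\cite{PP} proved Gelfand number estimates of the corresponding order in Bobkov's maximal Gaussian measure position.
A recent comparison inequality of Brazitikos~\cite{Brazitikos}, combined with Gordon's escape theorem~\cite{Gordon88}, yields the same order of the median for all isotropic bodies.

All these results involve unspecified absolute constants.
Our main theorem makes the leading constant and the tail explicit.
Put
$$ \psi(u)=u\,e^{(1-u^2)/2},\qquad 0\ls u\ls1. $$
This function increases from $0$ to $1$.

\begin{theorem}\label{th:main}
For every $\e\in(0,1)$ there is $B_\e\gr e$ such that, for every isotropic convex body $K\subseteq\R^n$, every $1\ls d<n$ and every $0<u\ls1$,
\begin{equation}\label{eq:main}
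 \Pp\left\{r(P_FK)\ls u\,L_K\sqrt{\frac{d}{(2+\e)\ln(B_\e n/d)}}\right\}\ls\sqrt2\,\psi(u)^d .
\end{equation}
\end{theorem}

The isotropic regular simplex $\Delta_n$ satisfies a converse inequality.
We write $\chi_d$ for the length of a standard Gaussian vector in $\R^d$.

\begin{theorem}\label{th:simplex}
For every $\e\in(0,1)$ there is $c_\e>0$ such that, if $1\ls d\ls c_\e n$ and $0<s\ls\sqrt n$, then
$$ \Pp\left\{r(P_F\Delta_n)\ls(1+\e)(1+s)L_{\Delta_n}\right\}\gr(1-\e)\,\Pp\left\{\chi_d\ls s\sqrt{2\ln(n/d)}\right\}. $$
\end{theorem}

The two estimates match when $\ln n\ll d\ll n$.
With the infimum taken over all isotropic bodies in $\R^n$, set
$$ \mathfrak r_{n,d}=\sup\Big\{s>0:\inf_K\Pp\{r(P_FK)\gr s\}\gr\tfrac12\Big\},\qquad s_{n,d}=\sqrt{\frac d{2\ln(n/d)}}. $$

\begin{corollary}\label{cor:asymptotic}
Let $n\to\infty$, with $d/\ln n\to\infty$ and $d/n\to0$.
\begin{enumerate}
\item[{\rm(i)}] For every fixed $0<u<1$,
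$$ \frac1d\ln\sup_K\Pp\{r(P_FK)\ls uL_Ks_{n,d}\}\longrightarrow\ln u+\frac{1-u^2}2, $$
where the supremum is over all isotropic bodies in $\R^n$. The limit is the same for the single body $K=\Delta_n$.
\item[{\rm(ii)}] $r(P_F\Delta_n)/(L_{\Delta_n}s_{n,d})\to1$ in probability.
\item[{\rm(iii)}] $\displaystyle\mathfrak r_{n,d}=(1+o(1))\sqrt{\frac d{4\pi e\ln(n/d)}}$.
\end{enumerate}
\end{corollary}

Thus, in this range, the simplex asymptotically minimizes $r(P_FK)/L_K$, both for typical subspaces and on the large deviation scale.
The cube does not: for it this ratio is typically at least $(\sqrt3-o(1))s_{n,d}$ (see Section~\ref{section:6}).
We do not determine the best constant when $d\simeq\ln n$ or $d\simeq n$, nor within the class of symmetric bodies.

In every codimension, Theorem~\ref{th:main} gives the polynomial tail of \eqref{eq:HL} at the optimal scale.

\begin{corollary}\label{cor:absolute}
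There is an absolute constant $c>0$ such that, for every isotropic $K\subseteq\R^n$, $1\ls d<n$ and $\tau\gr1$,
$$ \Pp\left\{r(P_FK)<\frac c\tau\max\left\{1,\sqrt{\frac d{\ln(en/d)}}\right\}\right\}\ls\tau^{-(d+1)}. $$
\end{corollary}

This implies \eqref{eq:HL}.
It also shows that the lower bound obtained from the cube for the weak projection profile $\mathfrak A_{n,d}$ in~\cite[Appendix~A]{HL} is optimal, up to an absolute constant, for all $n$ and $d$.

The constant in Theorem~\ref{th:main} comes from the following inequality.
A random vector is isotropic if it is centered with covariance $I$, and $G$ denotes a standard Gaussian vector in $\R^n$.

\begin{theorem}\label{th:comparison}
For every $\e\in(0,1)$ there is $C_\e>0$ such that, for every isotropic log-concave random vector $X$ in $\R^n$, every convex $1$-Lipschitz $f:\R^n\to\R$ and every $\lambda>0$,
$$ \E f(G)\ls\E f(\lambda X)+C_\e\sqrt n\,e^{-(1-\e)\lambda^2/4}. $$
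\end{theorem}

With an unspecified constant in the exponent, this is due to Brazitikos~\cite[Corollary~1.3]{Brazitikos}; see also~\cite[Theorem~4.4]{PP}.
The value $1/4$ cannot be increased. To see this, take $X$ with independent centered standard exponential coordinates, let $f$ be the distance to $[-\lambda,\infty)^n$, and let first $n\to\infty$ and then $\lambda\to\infty$.

As in Eldan--Lehec~\cite{EL}, Bizeul--Klartag~\cite{BK} and Paouris--Pathak~\cite{PP}, we compare the barycenter of a stochastic localization process with a Brownian motion.
This requires a bound on the number of small eigenvalues of the covariance.
The usual It\^o computation with a trace potential loses a constant factor in the exponent of that bound.
We avoid the loss by following a regularized inverse of the covariance, whose noise is a fully symmetric $3$-tensor.
On short time intervals this tensor can be frozen.
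Its symmetry then gives Gaussian matrix moments with the sharp exponential growth, and a Cwikel-type inequality converts these into an eigenvalue count.

Section~\ref{section:2} states the results that we quote and derives bounds for cumulants.
Section~\ref{section:3} contains two matrix lemmas, which are used in Section~\ref{section:4} to prove Theorem~\ref{th:comparison}.
Theorem~\ref{th:main} and Corollary~\ref{cor:absolute} are proved in Section~\ref{section:5}, and Theorem~\ref{th:simplex} and Corollary~\ref{cor:asymptotic} in Section~\ref{section:6}.

\section{Notation and preliminary facts}\label{section:2}

The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.
We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms, and $B(x,\rho)$ for the closed Euclidean ball.
The Gaussian width of a compact set $S\subseteq\R^n$ is $\omega(S)=\E\max_{x\in S}\langle G,x\rangle$.
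Every isotropic body satisfies
\begin{equation}\label{eq:basic}
 K\supseteq L_KB_2^n,\qquad L_K\gr L_{B_2^n}\gr c,
\end{equation}
and $L_{B_2^n}\to(2\pi e)^{-1/2}$ as $n\to\infty$; see~\cite{KLS,BGVV}.

We use Gordon's comparison theorem~\cite{Gordon85,Gordon88} in the following form.
Let $S\subseteq S^{a-1}$ and $S'\subseteq S^{b-1}$ be compact.
Let the $b\times a$ matrix $\GG$, the vectors $G_a\in\R^a$, $G_b\in\R^b$ and the scalar $g$ be independent and standard Gaussian.
Then
\begin{equation}\label{eq:gordon}
 g+\min_{x\in S}\max_{y\in S'}\langle\GG x,y\rangle\quad\text{stochastically dominates}\quad\min_{x\in S}\langle G_a,x\rangle+\max_{y\in S'}\langle G_b,y\rangle .
\end{equation}

Now let $X$ be isotropic and log-concave.
The Kannan--Lov\'asz--Simonovits inequality states that
\begin{equation}\label{eq:KLS}
 \Var f(X)\ls C\,\E|\nabla f(X)|^2
\end{equation}
for every locally Lipschitz $f$.
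It was proved recently; see Bizeul, Klartag and Lehec~\cite[Theorem~1.1]{BKL}, who build on work of Song and Zhang, and also~\cite{BaKa}.
For symmetric matrices $M$, Letwin~\cite[Theorem~1.2]{Letwin} proved that
\begin{equation}\label{eq:quadratic}
 \Var\langle MX,X\rangle\ls8\|M\|_\HS^2 .
\end{equation}

We also need the inequality behind \eqref{eq:quadratic}.
Call $X$ regular if its density is $e^{-V}\mathbf 1_\Omega$, where $\Omega$ is bounded, open and convex, and $V$ is smooth and convex near $\overline\Omega$.
In this case there is a smooth convex function $\varphi$ on $\R^n$, with bounded gradient and Hessian, such that $e^{-\varphi}$ is the density of a random vector $Y$ and $\nabla\varphi(Y)$ has the law of $X$~\cite{CEK,Klartag}.
The random matrix $H=\nabla^2\varphi(Y)$ satisfies
\begin{equation}\label{eq:letwin}
 \E H=I,\qquad\E\Tr(BHBH)\ls2\Tr(B^2)\quad\text{for every }B\succeq0 .
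\end{equation}
This is~\cite[Lemma~2.3 and Theorem~2.5]{Letwin}. It extends the case $B=I$, due to Chen and Klartag~\cite{CK}; see also~\cite[Appendix~A]{Bizeul}.

Let $U$ be a tensor of order at least two.
A splitting of its indices into two nonempty groups, the inputs and the outputs, turns $U$ into a linear map between tensor powers of $\R^n$.
We write $\|U\|_*$ for the largest operator norm of these maps.
In particular $\|U(v,\cdot,\ldots,\cdot)\|_\HS\ls\|U\|_*|v|$.

\begin{lemma}\label{lem:contraction}
Let $U'$ be obtained by contracting one or more indices of $U$ with indices of $V$, in such a way that both $U$ and $V$ keep a free index.
Then $\|U'\|_*\ls\|U\|_*\|V\|_*$.
\end{lemma}

\begin{proof}
In any splitting of the indices of $U'$, some input and some output belong to different factors.
Suppose that $U$ has an input and $V$ has an output.
Regard the contracted indices as outputs of $U$ and as inputs of $V$.
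Then $U'=(\mathrm{id}\otimes V)(U\otimes\mathrm{id})$, and the claim follows.
\end{proof}

We denote by $\kappa_m$ the cumulant tensor of order $m$, that is, the $m$-th derivative at the origin of the logarithmic Laplace transform.
For a symmetric $3$-tensor $T$, we let $T(v)$ be the symmetric matrix $T(v,\cdot,\cdot)$ and put $T_k=T(e_k)$.
Note that $\sum_k|T_kv|^2=\|T(v)\|_\HS^2$.

\begin{lemma}\label{lem:cumulants}
Let $\xi$ be a log-concave random vector with $0\prec\Cov(\xi)\preceq\rho^2I$, and let $T=\kappa_3$.
Then $\|T\|_*^2\ls8\rho^6$, $\|\kappa_4\|_*\ls C\rho^4$ and, for every real square matrix $M$,
\begin{equation}\label{eq:sharp-tensor}
 \Big\|\sum_kT_kMT_k\Big\|_\HS\ls4\rho^6\|M\|_\HS .
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=\E\xi+LX$, where $X$ is isotropic and $L=\Cov(\xi)^{1/2}$.
By Lemma~\ref{lem:contraction}, it suffices to prove the first two bounds for $X$.
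For symmetric matrices $M,M'$ we have
$$ \langle\kappa_3,v\otimes M\rangle=\Cov(\langle X,v\rangle,\langle MX,X\rangle),\qquad
\langle\kappa_4,M\otimes M'\rangle=\Cov(\langle MX,X\rangle,\langle M'X,X\rangle)-2\Tr(MM'), $$
and \eqref{eq:quadratic} bounds both expressions.
For a symmetric $3$-tensor $U$ we have $\langle\kappa_4,v\otimes U\rangle=\E\langle X,v\rangle P(X)$, where $P(x)=U(x,x,x)-3\Tr U(x)$.
Since $\partial_kP(x)=3(\langle U_kx,x\rangle-\Tr U_k)$, inequalities \eqref{eq:KLS} and \eqref{eq:quadratic} give $\Var P(X)\ls C\|U\|_\HS^2$.
This covers all splittings of $\kappa_3$ and $\kappa_4$.

Let $T^0$ be the third moment tensor of $X$. We claim that
\begin{equation}\label{eq:psd}
 \sum_k\|B^{1/2}T^0_kB^{1/2}\|_\HS^2\ls4\|B\|_\HS^2,\qquad B\succeq0 .
\end{equation}
For $B=I$ this is the third moment bound of~\cite{CK}.
By Gaussian convolution, truncation and renormalization, we may assume that $X=\nabla\varphi(Y)$ is regular.
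Integration by parts gives $\E X_iX_jX_k=\E H_{ij}X_k+\E H_{ik}X_j$.
Permuting the indices, we deduce that $T^0_k=2\E[X_kH]=2\E[X_k(H-I)]$.
The $X_k$ are orthonormal in $L_2$.
By Bessel's inequality, the left side of \eqref{eq:psd} is therefore at most $4\E\|B^{1/2}(H-I)B^{1/2}\|_\HS^2$, and \eqref{eq:letwin} proves the claim.

The map $\Phi(M)=\sum_kT_kMT_k$ is self-adjoint for the Hilbert--Schmidt inner product, and $T_k=LT^0(Le_k)L$.
For $B\succeq0$ put $B'=LBL$. Then
$$ \langle B,\Phi B\rangle=\sum_k\|B'^{1/2}T^0(Le_k)B'^{1/2}\|_\HS^2\ls4\rho^2\|B'\|_\HS^2\ls4\rho^6\|B\|_\HS^2 . $$
Finally, let $M=\sum_im_iu_iv_i^{\mathsf T}$ be a singular value decomposition. Then
$$ \langle M,\Phi M\rangle=\sum_{i,j,k}m_im_j\langle u_i,T_ku_j\rangle\langle v_i,T_kv_j\rangle . $$
Apply the Cauchy--Schwarz inequality, and then the preceding estimate with $B=\sum m_iu_iu_i^{\mathsf T}$ and with $B=\sum m_iv_iv_i^{\mathsf T}$.
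This gives $|\langle M,\Phi M\rangle|\ls4\rho^6\|M\|_\HS^2$, and \eqref{eq:sharp-tensor} follows.
\end{proof}

\section{Gaussian matrices and eigenvalue counts}\label{section:3}

The general moment bounds for a Gaussian matrix $\sum g_kT_k$ involve $\|\sum T_k^2\|$, for which we only have the estimate $8\rho^6$.
The symmetry of $T$ in all three indices allows us to use the constant $4\rho^6$ of \eqref{eq:sharp-tensor} instead, at the price of a polynomial factor.

\begin{lemma}\label{lem:gaussian-matrix}
Let $T$ and $\rho$ be as in Lemma~$\ref{lem:cumulants}$, put $b=2\rho^3$, and let $Y=\sum_kg_kT_k$ with independent standard Gaussian variables $g_k$.
Then
$$ \E e^{\lambda Y}\preceq(1+b^2\lambda^2)e^{b^2\lambda^2/2}I,\qquad\lambda\in\R . $$
\end{lemma}

\begin{proof}
Let $\mathcal H_N$ be the space of vector-valued functions of $(g_k)$ whose coordinates lie in the $N$-th Hermite chaos, with the $L_2$ norm.
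Multiplication by $Y$ equals $\mathsf a+\mathsf a^*$, where
$$ \mathsf af=\sum_kT_k\partial_kf,\qquad\mathsf a^*f=\sum_kT_k(g_k-\partial_k)f . $$
The operator $\mathsf a^*$ maps $\mathcal H_N$ to $\mathcal H_{N+1}$, and $\mathsf a$ is its adjoint.
From $\partial_k(g_l-\partial_l)=\delta_{kl}+(g_l-\partial_l)\partial_k$ we get
$$ \E|\mathsf a^*f|^2=\sum_k\E|T_kf|^2+\sum_{k,l}\E\langle T_k\partial_lf,T_l\partial_kf\rangle . $$
The first sum is at most $2b^2\E|f|^2$.
Put $M_{il}=\partial_lf_i$. By the symmetry of $T$,
$$ \sum_{k,l}\langle T_k\partial_lf,T_l\partial_kf\rangle=\sum_{a,i,j,k,l}T_{aki}M_{il}T_{alj}M_{jk}=\sum_a\Tr(T_aMT_aM)\ls b^2\|M\|_\HS^2, $$
where the last step is \eqref{eq:sharp-tensor}.
For $f\in\mathcal H_N$ we have $\E\|M\|_\HS^2=N\E|f|^2$.
Hence $\mathsf a^*:\mathcal H_N\to\mathcal H_{N+1}$ and $\mathsf a:\mathcal H_{N+1}\to\mathcal H_N$ have norm at most $b\sqrt{N+2}$.

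Let $v$ be a constant unit vector.
Expanding $(\mathsf a+\mathsf a^*)^m$, we bound $|\E\langle v,Y^mv\rangle|$ by a sum over the nearest-neighbor paths of length $m$ from $0$ to $0$ in $\{0,1,\ldots\}$.
Each step between $N$ and $N+1$ contributes the factor $b\sqrt{N+2}$.
The orthonormal Hermite polynomials of one Gaussian variable $g$ satisfy $g\mathsf h_N=\sqrt{N+1}\,\mathsf h_{N+1}+\sqrt N\,\mathsf h_{N-1}$.
After shifting the paths up by one level, our sum is thus part of the expansion of $b^m\E[\mathsf h_1g^m\mathsf h_1]=b^m\E g^{m+2}$, all of whose terms are nonnegative.
Summing the exponential series gives $\E\langle v,e^{\lambda Y}v\rangle\ls\E g^2e^{b|\lambda|g}=(1+b^2\lambda^2)e^{b^2\lambda^2/2}$.
\end{proof}

For a symmetric matrix $M$, let $\nu(M)$ be the number of its nonpositive eigenvalues.
By the min--max principle,
\begin{equation}\label{eq:nu}
 \nu(M+M')\ls\nu(M)+\nu(M'),\qquad\nu(D-Y)\ls a^{-2}\|Y\|_\HS^2\quad\text{if }D\succeq aI\succ0 .
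\end{equation}
Also, $\nu(M)$ exceeds the corresponding number for the compression of $M$ to a subspace $E$ by at most $\dim E^\perp$.

The next lemma is a finite-dimensional Cwikel inequality.
Its proof is Rumin's argument~\cite{Rumin}; see also Frank~\cite{Frank}.

\begin{lemma}\label{lem:cwikel}
Let $D\succ0$ have orthonormal eigenvectors $v_i$ with eigenvalues $\alpha_i$, let $Y$ be symmetric and let $0<\gamma<1$.
Then
$$ \nu(D-Y)\ls\frac1{(1-\sqrt\gamma)^2}\sum_i\frac1{\alpha_i}\langle v_i,(Y-\gamma\alpha_iI)_+v_i\rangle . $$
\end{lemma}

\begin{proof}
Choose a basis $(w_j)$ of the nonpositive spectral subspace of $D-Y$ for which the vectors $D^{1/2}w_j$ are orthonormal.
Consider the spectral projections $\Pi_s=\mathbf 1_{\{Y>s\}}$ and $Q_s=\mathbf 1_{\{\gamma D\ls s\}}$.
We have
$$ \int_0^\infty|\Pi_sw_j|^2\,ds\gr\langle Yw_j,w_j\rangle\gr1,\qquad\int_0^\infty|(I-Q_s)w_j|^2\,ds=\gamma . $$
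The triangle inequality gives $\int_0^\infty|\Pi_sQ_sw_j|^2\,ds\gr(1-\sqrt\gamma)^2$.
Summing over $j$, we obtain
$$ (1-\sqrt\gamma)^2\nu(D-Y)\ls\int_0^\infty\|\Pi_sQ_sD^{-1/2}\|_\HS^2\,ds=\sum_i\frac1{\alpha_i}\int_{\gamma\alpha_i}^\infty|\Pi_sv_i|^2\,ds . $$
The last integral equals $\langle v_i,(Y-\gamma\alpha_iI)_+v_i\rangle$.
\end{proof}

We shall also use a standard estimate for matrix martingales.
Let $Z_s=\int_0^s\sum_kH_k\,dW_k$, where $W$ is a standard Brownian motion and the $H_k$ are adapted symmetric matrices with $\sum_kH_k^2\preceq aI$.
For every fixed symmetric $M$,
\begin{equation}\label{eq:trace-exp}
 \E\Tr e^{M+Z_s}\ls e^{as/2}\Tr e^M .
\end{equation}
This follows from It\^o's formula, since the second derivative of $\Tr\exp$ at $M$ in the direction $H$ is at most $\Tr(e^MH^2)$.

\section{Small eigenvalues along stochastic localization}\label{section:4}

Let $\mu$ be a compactly supported isotropic log-concave probability measure on $\R^n$, and fix $\delta\in(0,1)$.
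We use Eldan's stochastic localization~\cite{Eldan}.
The control is a regularized inverse of the covariance; the inverse covariance itself was used by Eldan, Mikulincer and Zhai~\cite{EMZ}.

Let $\mu_t$ be the probability measure proportional to $e^{\langle\theta_t,y\rangle-\langle Q_ty,y\rangle/2}\,d\mu(y)$.
Denote its barycenter by $a_t$ and its covariance by $A_t$, and put $R_t=(A_t+\delta I)^{-1}$.
The parameters solve
$$ d\theta_t=R_t\,dW_t+R_t^2a_t\,dt,\qquad dQ_t=R_t^2\,dt,\qquad\theta_0=0,\quad Q_0=0, $$
where $W$ is a standard Brownian motion in $\R^n$ with filtration $(\mathcal F_t)$.
The coefficients are smooth bounded functions of $(\theta,Q)$, so the solution exists for all times.
Every $\mu_t$ is log-concave.
The density $\phi_t$ of $\mu_t$ with respect to $\mu$ satisfies $d\phi_t(y)=\phi_t(y)\langle y-a_t,R_t\,dW_t\rangle$, and hence $\E\mu_t=\mu$.

The logarithmic Laplace transform $\Lambda_t$ of $\mu_t$ therefore evolves by
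$$ d\Lambda_t(z)=\langle\nabla\Lambda_t(z)-a_t,R_t\,dW_t\rangle-\tfrac12|R_t(\nabla\Lambda_t(z)-a_t)|^2\,dt . $$
Let $\kappa_m$ now denote the cumulants of $\mu_t$.
Differentiating at $z=0$ and omitting the time index, we find
\begin{equation}\label{eq:sde}
\begin{gathered}
 da=(I-\delta R)\,dW,\qquad dA=\kappa_3(R\,dW)-A^2R^2\,dt,\\
 d\kappa_3(v_1,v_2,v_3)=\kappa_4(v_1,v_2,v_3,R\,dW)-\sum_{\rm cyc}\kappa_3(R^2Av_1,v_2,v_3)\,dt,
\end{gathered}
\end{equation}
where the sum is over the three cyclic permutations of $v_1,v_2,v_3$.
Define the symmetric tensor
$$ T_t(v_1,v_2,v_3)=\kappa_3(R_tv_1,R_tv_2,R_tv_3). $$
It is the third cumulant of $R_tX_t$, where $X_t$ has law $\mu_t$.

\begin{lemma}\label{lem:freeze}
We have $dR_t=-T_t(dW_t)+J_t\,dt$, with $\|T_t\|_*\ls C_\delta$ and $\|J_t\|\ls C_\delta$.
Moreover, for $0\ls s\ls1$ and every $\mathcal F_t$-measurable unit vector $v$,
\begin{equation}\label{eq:freeze}
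 \E\left[\|T_{t+s}(v)-T_t(v)\|_\HS^2\,\big|\,\mathcal F_t\right]\ls C_\delta s .
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for the inverse of a matrix gives the first identity, with $J=A^2R^4+\sum_kT_kR^{-1}T_k$.
Let $\widehat\kappa_m=\kappa_m(R^{1/2}\cdot,\ldots,R^{1/2}\cdot)$.
These are the cumulants of $R^{1/2}X_t$, whose covariance is $AR\preceq I$.
By Lemma~\ref{lem:cumulants}, $\|\widehat\kappa_3\|_*$ and $\|\widehat\kappa_4\|_*$ are at most $C$.
Since $\|R\|\ls1/\delta$, we get $\|T\|_*\ls C_\delta$.
Furthermore
$$ T_k=R^{1/2}\,\widehat\kappa_3(R^{1/2}e_k)\,R^{1/2},\qquad R^{-1/2}JR^{-1/2}=A^2R^3+\sum_k\widehat\kappa_3(R^{1/2}e_k)^2 . $$
Thus $R^{-1/2}JR^{-1/2}$ and $J$ have norm at most $C_\delta$.

By \eqref{eq:sde} and the product rule, $dT=\mathcal A(\cdot,\cdot,\cdot,dW)+\mathcal B\,dt$, where
\begin{align*}
 \mathcal A(v_1,v_2,v_3,e_k)&=\kappa_4(Rv_1,Rv_2,Rv_3,Re_k)-\sum_{\rm cyc}\kappa_3(T_kv_1,Rv_2,Rv_3),\\
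 \mathcal B(v_1,v_2,v_3)&=\sum_{\rm cyc}\Big[\kappa_3((J-AR^3)v_1,Rv_2,Rv_3)\\
 &\qquad\qquad-\sum_k\kappa_4(T_kv_1,Rv_2,Rv_3,Re_k)+\sum_k\kappa_3(T_kv_1,T_kv_2,Rv_3)\Big].
\end{align*}
Substitute the above expression for $T_k$.
Each term becomes a contraction of at most three of the tensors $\widehat\kappa_3,\widehat\kappa_4$, with matrices of norm at most $C_\delta$ applied to their indices.
In each term every one of these tensors keeps a free index, namely one of $v_1,v_2,v_3$.
Repeated use of Lemma~\ref{lem:contraction} gives $\|\mathcal A\|_*,\|\mathcal B\|_*\ls C_\delta$.
In particular $\mathcal A(v,\cdot,\cdot,\cdot)$ and $\mathcal B(v,\cdot,\cdot)$ have Hilbert--Schmidt norm at most $C_\delta$, and \eqref{eq:freeze} follows from It\^o's isometry.
\end{proof}

Let $\sigma_1(t),\ldots,\sigma_n(t)$ be the eigenvalues of $(A_t+\delta I)^{1/2}$. For $x>0$ put
$$ N_t(x)=\#\{i:\sigma_i(t)\ls x\}=\nu(x^{-2}I-R_t). $$
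The following lemma is the main step.
It says that, on the exponential scale, the $\sigma_i$ descend no faster than standard Brownian motions.
None of its constants depends on $n$ or $\mu$.

\begin{lemma}\label{lem:step}
Let $\eta\in(0,1)$, $q\gr q_0(\eta,\delta)$ and $p\gr p_0(q,\eta,\delta)$, and put $h=q^2/p^2$.
Then, for $t\gr0$, $0<s\ls h$ and $0<x\ls1$,
$$ \E[N_{t+s}(x)\,|\,\mathcal F_t]\ls e^{(1+\eta)q^2/2}\,\Xi,\qquad\text{where}\quad\Xi=\sum_{i=1}^ne^{-pz_i},\quad z_i=\min\{(\sigma_i(t)-x)_+,1\}. $$
\end{lemma}

\begin{proof}
We may assume that $x>\sqrt\delta$, since otherwise $N_{t+s}(x)=0$, and that $q\gr1$ and $h\ls1$.
All expectations below are conditional on $\mathcal F_t$.
Put $\e=\eta/30$, so that $(1-5\e)^{-2}\ls1+\eta/2$.
The symbol $C'$ denotes constants that depend only on $\eta$ and $\delta$.

Let $(v_i)$ be an orthonormal eigenbasis of $R_t$ corresponding to the $\sigma_i(t)$, and let $E$ be spanned by the $v_i$ with $z_i>1/p$.
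Then $\dim E^\perp\ls e\,\Xi$.
Let $D$ be the restriction of $\frac{x^3}2(x^{-2}I-R_t)$ to $E$.
Its eigenvalues satisfy
\begin{equation}\label{eq:alpha}
 \alpha_i\gr\frac{x^3}2\left(\frac1{x^2}-\frac1{(x+z_i)^2}\right)\gr\frac{z_i}{(1+z_i/\sqrt\delta)^2}\gr\frac{\delta z_i}4\gr\frac\delta{4p}.
\end{equation}
Write $\Delta W=W_{t+s}-W_t$.
Let $Y_0,Y_1,Y_2,Z$ be $x^3/2$ times the compressions to $E$ of
$$ -T_t(P_E\Delta W),\qquad-T_t(P_{E^\perp}\Delta W),\qquad\int_t^{t+s}J_r\,dr,\qquad-\int_t^{t+s}(T_r-T_t)(dW_r), $$
respectively.
These four matrices add up to the compression of $\frac{x^3}2(R_{t+s}-R_t)$.

Let $\ell\gr1$ be a parameter and let $P$ be the projection onto the span of the $v_i$ with $z_i>\ell/p$.
Put $Z'=PZP$ and $Z''=Z-Z'$.
By \eqref{eq:nu},
\begin{equation}\label{eq:split}
 N_{t+s}(x)\ls e\,\Xi+\nu(\e D-Y_2)+\nu(\e D-Z')+\nu(\e D-Y_1-Z'')+\nu((1-3\e)D-Y_0).
\end{equation}
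We estimate the last four terms in turn.

\smallskip\noindent\emph{The drift.}
We have $\|Y_2\|\ls C'q^2/p^2$.
By \eqref{eq:alpha}, $\nu(\e D-Y_2)=0$ when $p$ is large.

\smallskip\noindent\emph{The term $Z'$.}
The matrix $\e D-Z'$ commutes with $P$ and is positive definite on the kernel of $P$ in $E$.
On the range of $P$ we use $\nu(M)\ls\Tr e^{-\beta M}$ with $\beta=8p/(\e\delta)$.
There $\beta\e\alpha_i\gr2pz_i\gr\ell+pz_i$.
Since $\|T_r-T_t\|_*\ls C'$, inequality \eqref{eq:trace-exp} gives
$$ \E\nu(\e D-Z')\ls e^{C'q^2-\ell}\,\Xi . $$
The constant does not depend on $\ell$.
We fix $\ell=C'q^2$, so that this term contributes at most $\Xi$.

\smallskip\noindent\emph{The terms $Y_1$ and $Z''$.}
First, $\E\|Y_1\|_\HS^2\ls C'h\dim E^\perp\ls C'h\,\Xi$.
Next, \eqref{eq:freeze} and It\^o's isometry give $\E|Zv_i|^2\ls C'h^2$ for every $v_i\in E$.
At most $e^\ell\,\Xi$ indices satisfy $z_i\ls\ell/p$, and therefore
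$$ \E\|Z''\|_\HS^2\ls2\,\E\|Z(P_E-P)\|_\HS^2\ls C'h^2e^\ell\,\Xi . $$
Take $p$ so large that $he^\ell\ls1$.
Then \eqref{eq:nu} and \eqref{eq:alpha} yield
$$ \E\nu(\e D-Y_1-Z'')\ls C'p^2h\,\Xi=C'q^2\,\Xi . $$

\smallskip\noindent\emph{The Gaussian term.}
The restriction of $T_t$ to $E$ is the third cumulant of the log-concave vector $P_ER_tX_t$.
The covariance of this vector is the restriction of $A_tR_t^2\preceq R_t$ to $E$, so it is at most $x^{-2}I$.
Lemma~\ref{lem:gaussian-matrix} with $b=2x^{-3}$ gives
$$ \E e^{\lambda Y_0}\preceq(1+\lambda^2h)e^{\lambda^2h/2}I . $$
Apply Lemma~\ref{lem:cwikel} to $(1-3\e)D$ with $\gamma=(1-4\e)/(1-3\e)$, and use $y_+\ls e^{\lambda y}/\lambda$.
For any choice of $\lambda_i>0$ we obtain
$$ \E\nu((1-3\e)D-Y_0)\ls C'\sum_{v_i\in E}\frac{1+\lambda_i^2h}{\lambda_i\alpha_i}\exp\left(\frac{\lambda_i^2h}2-(1-4\e)\lambda_i\alpha_i\right). $$
Define $z_*>0$ by $(1+z_*/\sqrt\delta)^{-2}=1-\e$.

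If $z_i\ls z_*$, then $\alpha_i\gr(1-\e)z_i$, and we take $\lambda_i=p/(1-5\e)$.
Then $(1-4\e)\lambda_i\alpha_i\gr pz_i\gr1$, and the $i$-th term is at most $C'q^2e^{(1+\eta/2)q^2/2}e^{-pz_i}$.

If $z_i>z_*$, we take $\lambda_i=16p/\delta$.
Then $(1-4\e)\lambda_i\alpha_i\gr2pz_i$, and the $i$-th term is at most $e^{C'q^2-pz_*}e^{-pz_i}$.
This is at most $e^{-pz_i}$ when $p$ is large.

\smallskip
Returning to \eqref{eq:split}, we have shown that $\E N_{t+s}(x)\ls C'q^2e^{(1+\eta/2)q^2/2}\,\Xi$ for $p\gr p_0(q,\eta,\delta)$.
It remains to choose $q_0$ so that $C'q^2\ls e^{\eta q^2/4}$ for all $q\gr q_0$.
\end{proof}

\begin{proposition}\label{prop:count}
For $0<\eta<1/6$ and $0\ls s\ls t$, with $t>0$,
$$ \E N_s(\eta)\ls C_{\eta,\delta}\,n\exp\left(-\frac{1-6\eta}{2t}\right). $$
\end{proposition}

\begin{proof}
Fix $q\gr q_0(\eta,\delta)$ such that $2/\eta\ls e^{\eta q^2/2}$, and let $p\gr p_0(q,\eta,\delta)$.
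Suppose that, at some time $r$ and for some $M\gr1$,
\begin{equation}\label{eq:induction}
 \E N_r(x)\ls Mn\,e^{-(1-\eta)p(1-x)}\qquad\text{for all }x>0 .
\end{equation}
This is automatic for $x\gr1$, and it holds at $r=0$ with $M=1$ because $\sigma_i(0)>1$.
For $0<x\ls1$, the quantity $\Xi$ of Lemma~\ref{lem:step} at time $r$ satisfies
$$ \E\,\Xi\ls ne^{-p}+\int_0^\infty pe^{-pz}\,\E N_r(x+z)\,dz\ls\frac2\eta Mn\,e^{-(1-\eta)p(1-x)} . $$
Hence \eqref{eq:induction} holds at all times in $[r,r+q^2/p^2]$, with $M$ replaced by $Me^{(1+2\eta)q^2/2}$.
Any time $s\ls t$ is reached in at most $1+p^2t/q^2$ steps. Therefore
$$ \E N_s(\eta)\ls C_{\eta,\delta}\,n\exp\left((1+2\eta)\frac{p^2t}2-(1-\eta)^2p\right). $$
If $t\ls1/p_0$, take $p=1/t$.
If $t>1/p_0$, the assertion follows from $N_s\ls n$.
\end{proof}

The last step is the martingale comparison used in~\cite{BK,PP}.

\begin{proof}[Proof of Theorem~$\ref{th:comparison}$]
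By truncation and renormalization, we may assume that the law $\mu$ of $X$ has compact support.
Let $0<\eta<1/6$, $\delta=\eta^3$ and $\gamma=(1-\eta)^2$.
Let $\Pi_s$ be the projection onto the span of the eigenvectors with $\sigma_i(s)\ls\eta$.
It has rank $N_s(\eta)$, and
$$ (I-\delta R_s)^2\succeq\gamma(I-\Pi_s). $$
Fix $t>0$ and set $U(s,y)=\E f(y+\sqrt{\gamma(t-s)}\,G)$.
This function is convex and $1$-Lipschitz in $y$.
For $s<t$, Gaussian integration by parts gives
$$ \nabla^2U(s,y)=(\gamma(t-s))^{-1/2}\,\E\big[\nabla f(y+\sqrt{\gamma(t-s)}\,G)\otimes G\big], $$
so $\|\nabla^2U\|_\HS\ls(\gamma(t-s))^{-1/2}$ by Bessel's inequality.
By \eqref{eq:sde}, the drift of $U(s,a_s)$ is
$$ \frac12\Tr\big[((I-\delta R_s)^2-\gamma I)\nabla^2U\big]\gr-\frac\gamma2\Tr(\Pi_s\nabla^2U)\gr-\frac12\sqrt{\frac{\gamma N_s(\eta)}{t-s}} . $$
Jensen's inequality and $\E\mu_t=\mu$ give $\E f(a_t)\ls\E f(X)$.
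Integrating over $[0,t]$ and using Proposition~\ref{prop:count}, we get
$$ \E f(\sqrt{\gamma t}\,G)\ls\E f(X)+C_\eta\sqrt{\gamma tn}\,e^{-(1-6\eta)/(4t)} . $$
Apply this to $y\mapsto f(\lambda y)/\lambda$ with $\gamma t=\lambda^{-2}$, and choose $\eta$ so that $(1-6\eta)(1-\eta)^2\gr1-\e$.
\end{proof}

\section{Local widths and the lower tail of the inradius}\label{section:5}

We use a version of Gordon's escape theorem that keeps track of small probabilities.
It is obtained by testing \eqref{eq:gordon} against an exponential function, a device employed by Stojnic~\cite{Stojnic}.

\begin{lemma}\label{lem:escape}
Let $S\subseteq S^{n-1}$ be compact and suppose that $\omega(S)\ls u\sqrt d$, where $0<u\ls1$.
Then $\Pp\{F\cap S\neq\varnothing\}\ls\sqrt2\,\psi(u)^d$.
\end{lemma}

\begin{proof}
Realize $F$ as the kernel of a standard Gaussian $d\times n$ matrix $\GG$.
Put $m=\min_{\theta\in S}|\GG\theta|$ and $w=u\sqrt d$.
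For $\lambda\gr0$, \eqref{eq:gordon} and the Gaussian concentration inequality give
$$ e^{\lambda^2/2}\,\Pp\{m=0\}\ls\E e^{-\lambda(m+g)}\ls\E e^{-\lambda\chi_d}\;\E e^{\lambda\max_{\theta\in S}\langle G,\theta\rangle}\ls e^{\lambda w+\lambda^2/2}\,\E e^{-\lambda\chi_d}. $$
The density of $\chi_d$ is $c_dy^{d-1}e^{-y^2/2}$, where $c_d=2^{1-d/2}/\Gamma(d/2)$.
Use $y^2/2\gr wy-w^2/2$ and choose $\lambda=d/w-w$. Then
$$ \Pp\{m=0\}\ls c_d\,\Gamma(d)\,e^{d-w^2/2}(w/d)^d=c_d\,\Gamma(d)\,(e/d)^{d/2}\,\psi(u)^d . $$
The remainder in Stirling's formula is decreasing, so $\Gamma(d)/\Gamma(d/2)\ls2^{(d-1)/2}(d/e)^{d/2}$.
This proves the lemma.
\end{proof}

For an isotropic body $K$ and $s>0$ put
$$ \Theta_s=\{\theta\in S^{n-1}:h_K(\theta)\ls sL_K\}. $$
As in~\cite{HL}, we use the fact that $r(P_FK)\ls sL_K$ exactly when $F$ meets $\Theta_s$.
A single application of Lemma~\ref{lem:escape} to $\Theta_s$ would lose a factor for small $u$, so we first cut $\Theta_s$ into pieces.
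The covering estimate below is of the type proved in~\cite[Proposition~3.3]{PP} and~\cite[Theorem~6.1]{Brazitikos}; we include its short proof.

\begin{lemma}\label{lem:local}
Let $s,\rho>0$, $\eta\in(0,1)$ and $\theta_0\in\Theta_s$. Then
\begin{equation}\label{eq:local}
 \omega(\Theta_s\cap B(\theta_0,\rho))\ls s\sqrt{(2+\eta)\ln(e+n\rho^2/s^2)+C_\eta}.
\end{equation}
Moreover, $\Theta_s$ can be covered by at most $\exp\big(C(s/\rho)^2\ln(e+n\rho^2/s^2)\big)$ balls of radius $\rho$ with centers in $\Theta_s$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $K/L_K$ and put
$$ f(y)=\max\{\langle y,\theta-\theta_0\rangle:\theta\in\Theta_s\cap B(\theta_0,\rho)\}. $$
This function is convex and $\rho$-Lipschitz, and $\E f(G)$ is the width in \eqref{eq:local}.
Since $f(X)\ls s-\langle X,\theta_0\rangle$ and $X$ is centered, $\E f(\lambda X)\ls\lambda s$.
Theorem~\ref{th:comparison} with $\lambda^2=\frac2{1-\e}\ln(e+n\rho^2/s^2)$ gives $\E f(G)\ls s(\lambda+C_\e)$.
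For $\e$ small enough in terms of $\eta$, this implies \eqref{eq:local}.

Put $\rho_j=2^j\rho$.
By Sudakov's inequality and \eqref{eq:local}, every set $\Theta_s\cap B(\theta_0,\rho_{j+1})$ with $\theta_0\in\Theta_s$ contains a $\rho_j$-net whose cardinality has logarithm at most
$$ C\,4^{-j}(s/\rho)^2\ln(e+4^{j+1}n\rho^2/s^2). $$
Start from a radius $\rho_j\gr2$, for which one ball suffices, and refine the covering down to $j=0$.
Summing these bounds over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:main}$]
Put $\eta=\e/20$.
Let $A\gr4$ and $B\gr e$ be constants to be chosen, and set
$$ \mathcal L=\ln(Bn/d),\qquad s=u\sqrt{\frac d{(2+\e)\mathcal L}},\qquad\rho=Au . $$
We may assume that $\Theta_s\neq\varnothing$.
The ratio $\rho/s$ does not depend on $u$, and
$$ \ln(e+n\rho^2/s^2)\ls\mathcal L+\ln(4A^2\mathcal L). $$
Since $\mathcal L\gr\ln B$, for any given $A$ we can choose $B=B(A,\eta)$ so large that
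$$ (2+\eta)\ln(e+n\rho^2/s^2)+C_\eta\ls(2+2\eta)\mathcal L . $$
By Lemma~\ref{lem:local}, $\Theta_s$ is then a union of at most $\exp(Cd/A^2)$ compact sets, each of width at most
$$ u\sqrt d\,\sqrt{\frac{2+2\eta}{2+\e}}\ls(1-\eta)u\sqrt d . $$
We fix $A$ so that $C/A^2\ls\eta/2$, and let $B_\e$ be the corresponding value of $B$.

If $u\gr1/2$, then $\rho\gr2$ and a single set suffices, so Lemma~\ref{lem:escape} gives \eqref{eq:main}.
If $u<1/2$, then
$$ \ln\psi((1-\eta)u)-\ln\psi(u)\ls\ln(1-\eta)+\eta u^2\ls-\eta/2 . $$
Lemma~\ref{lem:escape} and the union bound now give
$$ \Pp\{F\cap\Theta_s\neq\varnothing\}\ls e^{\eta d/2}\sqrt2\,\psi((1-\eta)u)^d\ls\sqrt2\,\psi(u)^d . \qedhere $$
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:absolute}$]
Take $\e=1/2$ and let $s_*\ls\sqrt d$ be the square root on the left side of \eqref{eq:main}.
Then $s_*\gr c\sqrt{d/\ln(en/d)}$.
By \eqref{eq:basic}, the event in \eqref{eq:main} is empty unless $us_*\gr1$.
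In that case $u\sqrt d\gr1$, and its probability is at most
$$ \sqrt2\,e^{d/2}u^d\ls\sqrt{2d}\,e^{d/2}u^{d+1}\ls(2u)^{d+1}. $$
Take $u=1/(2\tau)$ and use $L_K\gr c$.
If the maximum in the statement equals $1$, the assertion follows directly from \eqref{eq:basic}.
\end{proof}

\section{The simplex and the asymptotic profile}\label{section:6}

\begin{proof}[Proof of Theorem~$\ref{th:simplex}$]
The simplex $\Delta=\Delta_n/L_{\Delta_n}$ has inradius $r_n=\sqrt{1+2/n}$.
Its unit outer normals $u_0,\ldots,u_n$ satisfy $h_\Delta(u_i)=r_n$ and $\langle u_i,u_j\rangle=-1/n$ for $i\neq j$.
For $i\gr1$ write $u_i=-u_0/n+w_i$.
Then $w_i\perp u_0$ and $\langle w_i,w_j\rangle=(1+1/n)(\delta_{ij}-1/n)$.

Let $F=\ker\GG$, where $\GG$ is a standard Gaussian $d\times n$ matrix.
The family $(\GG w_i)$ is independent of $\GG u_0$.
It has the law of $\sqrt{1+1/n}\,(G_i-\overline G)_{i\ls n}$, where $G_1,\ldots,G_n$ are independent standard Gaussian vectors in $\R^d$ and $\overline G$ is their average.
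Fix $\eta=\e/4$ and consider the event
$$ \mathcal E=\left\{\conv\{\GG w_1,\ldots,\GG w_n\}\supseteq(1-\eta)\sqrt{2\ln(n/d)}\,B_2^d\right\}. $$
We first check the classical fact that $\Pp(\mathcal E)\gr1-\eta$ when $n/d$ is large enough.

Choose $d$ disjoint blocks of $m=\lfloor n/d\rfloor$ indices.
Let $S'\subseteq S^{n-1}$ consist of the vectors $d^{-1/2}\sum_{i\in I}e_i$, where $I$ contains one index from each block and no others.
Then
$$ \min_{y\in S^{d-1}}\max_i\langle G_i,y\rangle\gr\frac V{\sqrt d},\qquad\text{where}\quad V=\min_{y\in S^{d-1}}\max_{b\in S'}\sum_ib_i\langle G_i,y\rangle . $$
By \eqref{eq:gordon}, $\E V\gr\omega(S')-\sqrt d=\sqrt d\,(\gamma_m-1)$.
Here $\gamma_m$ is the expected maximum of $m$ independent standard Gaussian variables, and $\gamma_m=(1+o(1))\sqrt{2\ln m}$ as $m\to\infty$.
The function $V$ is $1$-Lipschitz, so $\Var V\ls1$. Also $\E|\overline G|\ls1$.
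Thus $\min_y\max_i\langle G_i-\overline G,y\rangle\gr\gamma_m-C_\eta$ with probability at least $1-\eta$, which proves the claim.

Suppose now that $\mathcal E$ occurs and that $|\GG u_0|\ls s\sqrt{2\ln(n/d)}$.
Put $\tau=s/(1-\eta)$; for large $n$ we have $\tau<n$.
There are $c_i\gr0$ with $\sum c_i=\tau$ and $\sum c_i\GG w_i=-(1-\tau/n)\GG u_0$.
Hence
$$ \theta=u_0+\sum_{i=1}^nc_iu_i=\Big(1-\frac\tau n\Big)u_0+\sum_{i=1}^nc_iw_i $$
belongs to $F$.
Moreover $|\theta|\gr1-\tau/n$ and $h_\Delta(\theta)\ls r_n(1+\tau)$.
Since $s\ls\sqrt n$, for $n$ large enough in terms of $\e$ we get
$$ r(P_F\Delta)\ls\frac{r_n(1+\tau)}{1-\tau/n}\ls(1+\e)(1+s). $$
The two events that we used are independent, and $|\GG u_0|$ has the law of $\chi_d$.
The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:asymptotic}$]
In the stated range, $d\to\infty$, $s_{n,d}\to\infty$ and $\ln(B_\e n/d)/\ln(n/d)\to1$ for each fixed $\e$.
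Letting $\e\to0$ in Theorem~\ref{th:main}, we see that the upper limit in (i) is at most $\ln\psi(u)$.

For the lower limit apply Theorem~\ref{th:simplex} with $s=us_{n,d}/(1+\e)-1$. It gives
\begin{equation}\label{eq:lower}
 \Pp\{r(P_F\Delta_n)\ls uL_{\Delta_n}s_{n,d}\}\gr(1-\e)\,\Pp\left\{\chi_d\ls\Big(\frac u{1+\e}-o(1)\Big)\sqrt d\right\}.
\end{equation}
By Cram\'er's theorem, $d^{-1}\ln\Pp\{\chi_d\ls v\sqrt d\}\to\ln\psi(v)$ for $0<v<1$.
Letting $\e\to0$ proves (i).
Inequality \eqref{eq:lower} is also valid for fixed $u>1$, and then its right side tends to $1-\e$ whenever $\e<u-1$.
Together with (i), this proves (ii).

The lower bound in (iii) follows from (i), from \eqref{eq:basic} and from $L_{B_2^n}\to(2\pi e)^{-1/2}$.
For the upper bound put $m=\lfloor n/\ln(n/d)\rfloor$.
Then $m/n\to0$ and $\ln(m/d)/\ln(n/d)\to1$.
Take the product of a regular simplex in $\R^m$ and a Euclidean ball in $\R^{n-m}$, both centered and with identity covariance, and let $K$ be its dilate of volume one.
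The body $K$ is isotropic. Since $L_{\Delta_m}\simeq1$,
$$ L_K=L_{\Delta_m}^{m/n}\,L_{B_2^{n-m}}^{1-m/n}\longrightarrow(2\pi e)^{-1/2}. $$
On $\R^m$ we have $h_K/L_K=h_{\Delta_m}/L_{\Delta_m}$, and $F\cap\R^m$ is a Haar-distributed subspace of $\R^m$ of codimension $d$.
Part (ii), applied in $\R^m$, shows that $r(P_FK)\ls(1+o(1))L_Ks_{n,d}$ with probability tending to one.
\end{proof}

It remains to justify the statement about the cube made in the Introduction.
For $K=[-1/2,1/2]^n$ we have $h_K/L_K=\sqrt3\,\|\cdot\|_1$.
Truncating the coordinates of $G$ at the level $\lambda=\sqrt{2\ln(n/s^2)}$, where $s<\sqrt n$, gives
$$ \omega(\Theta_s)\ls\frac{\lambda s}{\sqrt3}+\big(n\,\E(|g|-\lambda)_+^2\big)^{1/2}\ls s\Big(\frac\lambda{\sqrt3}+C\Big). $$
For $s=u\sqrt3\,s_{n,d}$ with fixed $0<u<1$, the right side is $(u+o(1))\sqrt d$ in the range of Corollary~\ref{cor:asymptotic}.
By Lemma~\ref{lem:escape}, $r(P_FK)\gr(\sqrt3-o(1))L_Ks_{n,d}$ with probability tending to one.
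We do not know whether the same bound holds for every symmetric isotropic body.

\bigskip

\noindent{\bf Keywords:} isotropic convex bodies, random projections, inradius, large deviations, regular simplex, stochastic localization.

\smallskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 52A23; Secondary 46B06, 52A22, 60D05, 60F10.

\end{document}
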